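# Optimal sub $(k-d)$-trees of $k$-trees: an algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to simplify a graphical model over an $n$-vertex $k$-tree at the least cost in KL-divergence, when $k$ is unbounded and marginal entropies are supplied by an oracle. We find an optimal spanning $(k-d)$-tree in time $(d+1)^{O(d)}nk^{3d-1}$, which is $O(n^{3d})$ for fixed $d$. In the same oracle model, for every fixed $d\ge4$, the exponent $3d$ cannot be lowered unless Max-3-SAT on $N$ variables can be solved in time $O((2-\delta)^N)$ for some $\delta>0$. For fixed $d$, we also optimize in polynomial time over all $(k-d)$-connected triangulated spanning subgraphs obeying a given treewidth bound. This class can contain strictly better models than the trees of the same treewidth. If the connectivity requirement is dropped, optimally lowering the treewidth by one is NP-hard. Finally, we find an optimal triangulated subgraph with $d$ fewer edges in time $(d+1)^{O(d)}nk^{d+1}$, where the earlier exponent of $k$ was $2d$.

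## 1 Introduction and Preliminaries

A model with large cliques is expensive to use, so one often replaces it by the closest model on a simpler subgraph. The best tree is easy to find [1], but the problem is NP-hard already for target treewidth two [2]. Exact methods are known when a graph containing all permitted edges has small treewidth [3, 4]. Others apply when the target treewidth is small and the answer must contain a suitable prescribed subgraph [5, 6].

Narasimhan and Bilmes [7] considered a different regime, in which both widths are large but their difference is small. They state an $O(nk^2)$ bound for finding an optimal sub $(k-1)$-tree of a $k$-tree. They remark, without a proof or an exponent, that sub $(k-d)$-trees can be handled in polynomial time for fixed $d$. They also treat the deletion of $d$ edges, using $O(k^{2d})$ constraints per separator. A companion report [8] describes a general framework for such recursions.

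We determine the exponent of the $(k-d)$-tree problem for $d\geq4$, under a standard hypothesis, and we enlarge the class of subgraphs that can be searched. Our algorithms, and the first lower bound, use the oracle model of Section 1.1.

- An optimal sub $(k-d)$-tree can be found in time $(d+1)^{O(d)}nk^{3d-1}$ (Theorem 1).
- For fixed $d\ge4$, time $O(n^{3d-\varepsilon})$ is impossible under the Max-3-SAT hypothesis. For fixed $d\ge2$, time $O(n^{3d-3-\varepsilon})$ is impossible under the strong exponential time hypothesis (Theorem 4).
- An optimal $(k-d)$-connected triangulated subgraph of prescribed smaller treewidth can be found in time $k^{O(d^2)}n$ (Theorem 2). Without the connectivity requirement the problem is NP-hard (Theorem 5).
- The exponent $2d$ for deleting $d$ edges improves to $d+1$ (Theorem 3).

We take from [7] the plan of keeping polynomially many states at each large separator. We do not use its recursion, whose base case removes a single edge from a maximal clique of $G$. Some sub $(k-1)$-trees are not of this form. Let $H$ be the $(k-1)$-th power of a path $v_1\dots v_n$ with $n\ge2k$, and form $G$ by joining $v_n$ to every other vertex. Then $G$ is a $k$-tree, and $H$ lacks $k$ edges of the maximal clique $\{v_1,\dots,v_k,v_n\}$. Theorem 1 covers such subgraphs and gives $O(nk^2)$ for $d=1$.

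### 1.1 Notation and Terminology

We write $K+v$ and $K-v$ for adding and removing a vertex. A *junction tree* on $V$ is a tree whose nodes are subsets of $V$, in which the nodes containing any given vertex form a nonempty subtree. Nodes may be nested or repeated. The label of a link is the intersection of its ends. Joining two vertices whenever they share a node gives a triangulated graph $H$, and every clique of $H$ lies in a node. Contracting the links between nested nodes leaves the maximal cliques of $H$ as nodes and its minimal separators as links [9].

Let $P$ factor over a triangulated graph $G=(V,E)$, and put $n=|V|$. Let $h(Z)$ be the entropy of the variables in $Z$. If $H$ is triangulated and $P_H$ is the closest distribution that factors over $H$, then [2, 10]

$$D(P\|P_H)=\operatorname{cost}(H)-h(V),\qquad \operatorname{cost}(H)=\sum_{\text{nodes }K}h(K)-\sum_{\text{links }KK'}h(K\cap K').$$

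The cost does not depend on the junction tree chosen for $H$.

The input is a junction tree of $G$ on its maximal cliques, together with an oracle for $h$. In our upper bounds, an oracle call, an addition and a comparison each take unit time. The algorithms work for any real function $h$.

Let $\mathcal H(t,w)$ be the set of spanning subgraphs of $G$ that have a junction tree with all links of size at least $t$ and all nodes of size at most $w$. For $n>t$, these are the $t$-connected triangulated spanning subgraphs of treewidth less than $w$. In particular, $\mathcal H(t,t+1)$ consists of the spanning $t$-trees. We call the $(t+1)$-cliques of a $t$-tree its *facets*.

Except in Section 3.3, $G$ is a $k$-tree with $n\ge k+1$, and $t=k-d$ with $1\le d<k$.

## 2 Graph Decompositions and Dynamic Programming

Call the maximal cliques of $G$ *bags*. In the junction tree of a $k$-tree, the links with a given label $S$ form a subtree. Replace each such subtree by a star centered at a new *separator node* $S$. Call the resulting junction tree $\mathcal T$, and write $V_x$ for the vertex set at a node $x$.

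The neighbors of a bag $B$ are distinct sets of the form $B-z$. We call these vertices $z$ the *directions* of $B$. There are at most $k+1$ directions per bag and $O(n)$ in total.

### 2.1 Traces

The graph that $H$ induces on a bag can be complicated, so we record only its large cliques. The *trace* $\operatorname{tr}_Z(H)$ is the family of maximal cliques of $H[Z]$ that have at least $t$ vertices. For a family $F$, let $F|Z$ consist of the maximal sets among those $K\cap Z$, $K\in F$, that have at least $t$ vertices. If $Z'\subseteq Z$, then $\operatorname{tr}_{Z'}(H)=\operatorname{tr}_Z(H)|Z'$.

**Lemma 1.** *If $H\in\mathcal H(t,w)$, its trace on every node of $\mathcal T$ is nonempty.*

*Proof.* This is clear if there is only one bag. Otherwise it suffices to consider a separator node $S$. The graph $G-S$ is disconnected; let $C$ be one of its components. A junction tree of $H$ with links of size at least $t$ has a node meeting $C$ and a node not meeting $C$. So it has a link $KK'$ where $K$ meets $C$ and $K'$ does not. Since $K$ is a clique of $G$, it lies in $C\cup S$. Hence $K\cap K'\subseteq S$. ∎

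For a nonempty family $F$ of subsets of $Z$, put $W(F)=Z\setminus\bigcap F$. Call $F$ *$e$-small* if $|W(F)|\le e$ and all members of $F$ occur as labels in some tree with the following properties:

- the tree has at most $e$ links;
- its labels are subsets of $Z$ that contain $\bigcap F$;
- adjacent labels differ in exactly one vertex.

Once $W(F)$ is fixed, such a family is specified by the shape of the tree, one label, the vertex changed on each link, and the choice of members. So each set $W$ gives $(e+1)^{O(e)}$ such families, and they can be listed in that time.

**Lemma 2.** *Let $H$ be triangulated, and let $K_1$ be a largest member of $\operatorname{tr}_Z(H)$. Put $|K_1|=t+j$ and $s=|Z\setminus K_1|$. Let $F\subseteq\operatorname{tr}_Z(H)$ contain $K_1$, and put $\delta=\sum_{K\in F}(t+j-|K|)$. Then $|F|\le s+1$ and $F$ is $(2s+\delta)$-small. In particular, $F$ is $(j+2)s$-small.*

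*Proof.* Intersect every node of a junction tree of $H$ with $Z$. Replace each link $LL'$ by a path that first deletes the vertices of $L\setminus L'$ and then inserts those of $L'\setminus L$, one at a time. Contract links between equal labels. Every vertex of $Z$ still occupies a subtree. Every label is a clique of size at most $t+j$, and every member of $F$ is a label.

Root this tree at a node labelled $K_1$. Going away from the root, each vertex of $Z\setminus K_1$ is inserted exactly once, no vertex of $K_1$ is inserted, and a deleted vertex never returns.

Grow a subtree from the root as follows. While some member of $F$ is not yet a label of the subtree, add a shortest path from the subtree to a node labelled by such a member. Each path adds exactly one member.

Suppose a path runs from label $L$ to member $K$ and makes $\nu$ insertions. Since $K$ is maximal and $K\ne L$, we have $K\not\subseteq L$, so $\nu\ge1$. The number of deletions on this path is
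$$|L|+\nu-|K|\le \nu+(t+j-|K|).$$
Thus there are at most $s$ paths, at most $s$ insertions and at most $s+\delta$ deletions. This gives $|F|\le s+1$ and $\delta\le js$, and the subtree has at most $2s+\delta$ links.

Every inserted or deleted vertex is missing from some member of $F$, so all labels contain $\bigcap F$. Every vertex of $W(F)$ is outside $K_1$ or is deleted somewhere. Hence $|W(F)|\le 2s+\delta$. ∎

### 2.2 Assembling traces

Give each node $x$ of $\mathcal T$ a *catalog* $\mathcal F_x$. This is a list of nonempty antichains of subsets of $V_x$, with sizes between $t$ and $w$. We require that each family have at most $g=d+2$ members, and that each member omit at most $g$ vertices of $V_x$. Members are stored by their complements in $V_x$.

A *selection* chooses $F_x\in\mathcal F_x$ for every $x$, subject to two conditions:

- *Consistency:* $F_S=F_B|S$ whenever a separator $S$ is adjacent to a bag $B$.
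- *Coverage:* every vertex of $G$ lies in a member of some chosen family.

A selection defines a graph $\Gamma$ whose nodes are the pairs $(x,K)$ with $K\in F_x$. Distinct nodes $(x,K)$ and $(y,K')$ are adjacent if $x$ and $y$ are equal or adjacent in $\mathcal T$ and $|K\cap K'|\ge t$.

A *candidate* is a selection together with a spanning tree of $\Gamma$. Give a node the weight $(|K|,h(K))$ and an edge the weight $-(|K\cap K'|,h(K\cap K'))$. Weights are added coordinatewise and compared lexicographically. The first coordinate is the count behind the classical description of junction trees as maximum-weight spanning trees [9].

**Lemma 3.** *Every candidate has first coordinate at least $n$. If equality holds, the candidate is a junction tree of some $H\in\mathcal H(t,w)$ and has weight $(n,\operatorname{cost}(H))$. Conversely, every $H\in\mathcal H(t,w)$ whose traces belong to the catalogs arises in this way.*

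*Proof.* For a vertex $v$, the nodes whose sets contain $v$ induce a nonempty forest in the spanning tree. The first coordinate is the sum over $v$ of the number of components of this forest. So it is at least $n$, with equality exactly for a junction tree. The nodes are cliques of $G$ of size at most $w$, and the links have size at least $t$. This proves the first two statements.

For the converse, select the traces of $H$. They are consistent, and every maximal clique of $H$ occurs among their members. Take a junction tree of $H$ on one copy of each maximal clique. Attach every other node of $\Gamma$ as a leaf to a maximal clique containing it. All links now have size at least $t$.

Suppose a link from $(x,K)$ to $(y,K')$ is not an edge of $\Gamma$, and let $R=K\cap K'$. Every node of $\mathcal T$ between $x$ and $y$ contains $R$, so its trace has a member containing $R$. This gives a path in $\Gamma$ between the ends of the link, all of whose nodes contain $R$.

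Remove the link. Some edge of the path reconnects the two sides. The two sides have only the vertices of $R$ in common, so this edge has label $R$, and adding it restores a junction tree of $H$. Repeat until all links are edges of $\Gamma$. ∎

It remains to find a candidate of least weight. We use the partition technique familiar from Steiner trees on graphs of small treewidth [11], applied to cliques in place of vertices.

Root $\mathcal T$ at a bag. A *pattern* for $F\in\mathcal F_x$ is a pair $(\pi,U)$, where $\pi$ partitions $F$ and $U\subseteq V_x\setminus\bigcup F$. A *table* assigns a weight, possibly infinite, to each of the $g^{O(g)}$ patterns.

Let $y$ be a child of $x$. A *piece* for $(y,F)$ consists of catalog families on the subtree of $y$, consistent with one another and with $F_x=F$, and an acyclic set of edges of $\Gamma$ that each have an end over that subtree. We require that:

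- every node of $\Gamma$ over the subtree is connected to a node over $x$;
- every vertex that occurs in the subtree but not in $V_x$ is covered.

The pattern of a piece records which members of $F$ it connects and which vertices of $V_x\setminus\bigcup F$ it covers. Its weight counts its edges and its nodes over the subtree.

Let $\mu_y[F]$ be the table of least weights of pieces. Let $\lambda_x[F]$ be the table of least weights of spanning forests on the nodes over $x$, with node weights included and with $U=\emptyset$.

Two forests that share only the nodes over $x$, and induce partitions $\pi_1,\pi_2$, have an acyclic union exactly when
$$|\pi_1|+|\pi_2|=|F|+|\pi_1\vee\pi_2|.$$
Define the product $\otimes$ of two tables by sending each such pair of patterns to $(\pi_1\vee\pi_2,\,U_1\cup U_2)$, adding weights, and keeping the minimum. This product is associative and commutative.

**Algorithm 1.** Visit the nodes $x$ of $\mathcal T$ from the leaves upward.

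1. For each $F\in\mathcal F_x$, compute $\tau_x[F]=\lambda_x[F]\otimes\bigotimes_{y}\mu_y[F]$, where $y$ ranges over the children of $x$.
2. If $x$ has a parent $p$, compute $\mu_x$ as follows. Try each consistent pair $F\in\mathcal F_x$, $F'\in\mathcal F_p$, each pattern $(\pi,U)$ of $F$, and each forest of edges of $\Gamma$ between $x$ and $p$. Accept if these edges close no cycle through the blocks of $\pi$, every block receives an edge, and $V_x\setminus V_p\subseteq U\cup\bigcup F$. Add the edge weights to $\tau_x[F](\pi,U)$, and keep the minimum for each resulting pattern of $F'$.
3. At the root, take the least entry with one block and $U=V_x\setminus\bigcup F$. Recover the candidate by back pointers.

**Lemma 4.** *Algorithm 1 finds a candidate of least weight. Apart from listing the catalogs and allocating tables, it takes time $g^{O(g)}\sum_x(\deg x+1)|\mathcal F_x|$.*

*Proof.* By induction, $\tau_x[F]$ gives the least weights of consistent choices and spanning forests over the subtree of $x$ in which every component meets $x$ and all vertices of the subtree outside $V_x$ are covered.

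Indeed, such a structure splits uniquely into a forest over $x$ and one piece per child. These parts interact only through their patterns, since different child subtrees share no vertices outside $V_x$. This justifies step 1. Deleting the edges between $x$ and $p$ from a piece for $(x,F')$ leaves such a structure, and step 2 tries all ways of restoring them. Step 3 imposes connectivity and the remaining coverage.

A product takes time $g^{O(g)}$. In step 2 there are at most $g^2$ possible edges, of which fewer than $2g$ are chosen. Finally, the family at a bag determines the family at each adjacent separator, so the consistent pairs are listed by running through the bag's catalog. ∎

Tables at separators are stored in arrays indexed by $W(F)$ and then by $F$. Tables at bags can be passed to the parent as they are computed. The oracle is needed only on subsets of a bag that omit at most $d+1$ vertices, so $n(k+2)^{d+1}$ calls suffice.

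## 3 Finding optimal subgraphical models

### 3.1 Optimal sub $(k-d)$-trees of $k$-trees

**Theorem 1.** *Let $G$ be a $k$-tree and $1\le d<k$. An optimal spanning $(k-d)$-tree of $G$ can be found in time $(d+1)^{O(d)}nk^{3d-1}$, using at most $n(k+2)^{d+1}$ oracle calls.*

*Proof.* Take $w=t+1$. Throughout this proof we suppress factors $(d+1)^{O(d)}$. By Lemmas 3 and 4, we need catalogs that contain the traces of every spanning $t$-tree $H$, and a fast enough way to evaluate step 1.

At a separator, Lemma 2 applies with $(j,s)=(0,d)$ or $(1,d-1)$. So we list the $\max(2d,3d-3)$-small families. There are at most $k^{3d-1}$ of them, and all separators together cost $nk^{3d-1}$.

Now let $B$ be a bag with $\Delta$ directions, and let $F=\operatorname{tr}_B(H)$. There are three cases. For each, the catalog lists the families having the properties derived in that case.

*(a) All members have size $t+1$.* Lemma 2, with $s=d$ and $\delta=0$, shows that $F$ is $2d$-small. This gives $k^{2d}$ families.

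*(b) All members have size $t$.* Now $s=d+1$, so $F$ is $(2d+2)$-small. By Lemma 1, every direction is omitted by some member and therefore lies in $W(F)$. Also $\Delta\ge2$: otherwise some vertex lies in no other bag, and a facet containing it would lie in $B$. So at least two vertices of $W(F)$ are fixed in advance, and again there are at most $k^{2d}$ families.

*(c) Both sizes occur.* Here $F$ is $3d$-small and has at most $d+1$ members. The subfamily $F^+$ of members of size $t+1$ is $2d$-small, by Lemma 2. A member $R$ of size $t$ lies in a facet of $H$, and that facet lies in a different bag. Hence $R\subseteq B-z$, where $z$ is the direction toward that bag. So $W(F)$ contains a direction, and there are at most $\Delta k^{3d-1}$ families.

Cases (a) and (b) cost $(\Delta+1)k^{2d}$, which is small enough because $2d\le3d-1$. In case (c), we must evaluate each family without visiting every child.

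Let $y=B-z$ be a child with $z\notin W(F)$. Every member of $F$ contains $z$, so
$$F|(B-z)=\{K-z:K\in F^+\}=F^+|(B-z).$$
The node $(y,K-z)$ is adjacent in $\Gamma$ to $(B,K')$ only if $K-z\subseteq K'$. Since $z\in K'$, this forces $K'=K$. Thus $(y,F)$ and $(y,F^+)$ have the same pieces. The pattern for $F$ is obtained from the pattern for $F^+$ by adding the members of size $t$ as singleton blocks and removing their vertices from $U$. This conversion commutes with $\otimes$.

Order the children of $B$. For each possible $F^+$, precompute the product of the tables $\mu_y[F^+]$ over every interval of children. For $d\ge2$ this costs $\Delta^2k^{2d}$. For $d=1$, the family $F^+$ has one member and the cost is $\Delta^2k$. As $\Delta\le k+1$, both are bounded by $\Delta k^{3d-1}$.

Given $F$, at most $3d$ children have their direction in $W(F)$, and the others form at most $3d+1$ intervals. So $\tau_B[F]$ is a product of $O(d)$ available tables.

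Each bag therefore costs $(\Delta+1)k^{3d-1}$. Summing over the bags proves the theorem. ∎

### 3.2 Optimal highly connected subgraphs

We can also bound the treewidth and the connectivity separately. Section 4.2 shows that this can give strictly better models.

**Theorem 2.** *Let $G$ be a $k$-tree, let $1\le a\le d<k$, and put*
$$e=\max_{0\le j\le d-a+1}(j+2)(d+1-j)\le (d+3)^2/4.$$
*Among the $(k-d)$-connected triangulated spanning subgraphs of $G$ with treewidth at most $k-a$, an optimal one can be found in time $e^{O(e)}nk^e=k^{O(d^2)}n$.*

*Proof.* The class is $\mathcal H(t,w)$ with $w=t+d-a+1$. Every trace is nonempty by Lemma 1. In Lemma 2 we have $j\le d-a+1$ and $s\le d+1-j$, so every trace is $e$-small and has at most $d+2$ members. Use the $e^{O(e)}k^e$ such families as catalogs, and apply Lemmas 3 and 4. ∎

### 3.3 Optimal triangulated subgraphs with $d$ fewer edges

**Theorem 3.** *Let $G$ be any triangulated graph of treewidth $k$, and let $1\le d\le|E|$. An optimal triangulated spanning subgraph with $|E|-d$ edges can be found in time $(d+1)^{O(d)}nk^{d+1}$.*

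*Proof.* Form $\mathcal T$ by subdividing each link of the junction tree with its separator, and take $t=0$, $w=k+1$. The proofs of Lemmas 2–4 apply unchanged. A trace now lists all maximal cliques of an induced subgraph.

Suppose that deleting a set $D$ of at most $d$ edges from the clique $V_x$ leaves a triangulated graph. Two edges in different components of $D$ would leave a chordless 4-cycle. So $D$ is connected and has at most $d+1$ endpoints. There are $(d+1)^{O(d)}k^{d+1}$ such sets $D$. Each leaves at most $d+1$ maximal cliques, by Lemma 2 with $s\le d$, and these cliques omit only endpoints of $D$. Let the catalog $\mathcal F_x$ consist of these clique families.

Consistency now says that an edge is deleted at all nodes containing it or at none. Charge each deleted edge to the highest node containing it. Index the tables additionally by the total charge, from $0$ to $d$, and require charge $d$ at the root. Lemmas 3 and 4 give the result. ∎

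## 4 Lower bounds

Srebro [2] used parity distributions to turn clique weights into divergences. We use an exact version with large alphabets.

**Lemma 5.** *Give nonnegative integer weights $\omega(K)$ to the cliques of $G$ with at least two vertices. There is a distribution $P$, factoring over $G$, such that*
$$h(Z)=\sum_{v\in Z}\sum_{K\ni v}\omega(K)-\sum_{K\subseteq Z}\omega(K).$$
*For triangulated $H$, the divergence $D(P\|P_H)$ is the total weight of the sets that are not cliques of $H$.*

*Proof.* For each unit of weight on $K$, independently draw uniform bits indexed by $K$, conditioned on even parity. The variable at $v$ is the list of its bits. One draw contributes $|Z\cap K|$ to $h(Z)$, less one if $K\subseteq Z$. This gives the formula.

In a junction tree of $H$, the number of nodes containing a nonempty set minus the number of links containing it is $1$ if the set is a clique of $H$, and $0$ otherwise. Substituting in $\operatorname{cost}(H)-h(V)$ gives the second statement. ∎

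### 4.1 The exponent for sub $(k-d)$-trees

The *Max-3-SAT hypothesis* says that there is no $\delta>0$ for which Max-3-SAT on $N$ variables can be solved in time $O((2-\delta)^N)$; see [12, 13]. The *strong exponential time hypothesis* (SETH) says that no single $\delta>0$ gives this bound for $q$-SAT for every $q$ [14].

Here an algorithm writes each oracle query as a list of vertices and is charged for doing so. For $d\ge2$ this does not change the bound in Theorem 1, because $d+2\le3d-1$.

**Theorem 4.** *Fix $d$ and $\varepsilon>0$. Consider finding an optimal spanning $(k-d)$-tree of an $n$-vertex $k$-tree from an entropy oracle, where $k$ is part of the input and alphabets are unrestricted.*

1. *If $d\ge4$, there is no $O(n^{3d-\varepsilon})$-time algorithm under the Max-3-SAT hypothesis.*
2. *If $d\ge2$, there is no $O(n^{3d-3-\varepsilon})$-time algorithm under SETH.*

We use the standard device of splitting the variables into blocks and listing the assignments of each block [12, 15]. The new step is to make a $(k-d)$-tree choose $3d$ block assignments independently.

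*Proof.* **The graph.** Take a formula with $N$ variables and $M=\operatorname{poly}(N)$ clauses. Let $B$ be a clique divided into $3d$ groups $A_i,X_i,Y_i$, for $1\le i\le d$, each of size $m\ge4$. Put $k=3dm-1$, so that $|B|=t+d+1$. *Branch $i$* consists of $X_i$, $Y_i$ and $A_{i+1}$, with indices modulo $d$.

Split the variables into blocks, one per group. Label the vertices of each group by assignments to its block, so that every assignment occurs. We need each clause $C$ to have a branch $i(C)$ containing none of its variables.

- For part 1, put $\alpha=3d$ and spread the variables evenly over all groups. A clause has at most three variables and $d\ge4$, so $i(C)$ exists.
- For part 2, put $\alpha=3d-3$, leave the blocks of branch $d$ empty, and spread the variables evenly over the rest. Take $i(C)=d$.

In both cases, $m=\max(4,2^{\lceil N/\alpha\rceil})$ suffices.

Add *outer* vertices $u$, each adjacent to exactly $B-z(u)$ for a vertex $z(u)\in B$. With $J=d(M+1)+1$, we add:

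- for each $y\in Y_1\cup\dots\cup Y_d$, a set of $J$ *witnesses* with $z(u)=y$;
- for each clause $C$ and each $z\in A_{i(C)}$, one *clause vertex* with $z(u)=z$.

The resulting graph $G$ is a $k$-tree with $n=m\cdot\operatorname{poly}(N)$ vertices.

**The weights.** We distinguish three kinds of subsets of $B$.

- A *base* omits exactly one vertex from each $A_i$ and nothing else. It has size $t+1$.
- A *plain* set is a base minus one vertex. It has size $t$.
- A set of *type $i$* omits exactly one vertex from each of $X_i$, $Y_i$ and $A_l$ for $l\ne i$, and nothing else. It has size $t$ and contains $A_i$.

The *allowed* facets are the bases and the sets $R+u$, where $u$ is outer, $R$ is plain or typed, and $z(u)\notin R$.

An allowed facet $R+u$ with $R$ of type $i$ earns a *bonus* in two cases. One is that $u$ is a witness. The other is that $u$ is a clause vertex for $C$, and one of the three vertices that $R$ omits from branch $i$ carries an assignment satisfying $C$.

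Give bonus facets weight $n+1$, other allowed facets weight $n$, and all other sets weight zero. By Lemma 5, an optimal $t$-tree is one whose facets have maximum total weight. We claim that this maximum is
$$n(n-t)+dJ+\mathrm{OPT},\tag{1}$$
where $\mathrm{OPT}$ is the largest number of simultaneously satisfiable clauses.

**From an assignment to a $t$-tree.** Choose $a_i\in A_i$, $x_i\in X_i$ and $y_i\in Y_i$ representing an optimal assignment. Start with the base $K=B\setminus\{a_1,\dots,a_d\}$.

For each $i$, choose a witness $u_i$ with $z(u_i)=y_i$. Attach $u_i$ to $K-y_i$, and then attach $a_i$ to $K-x_i-y_i+u_i$. This creates the bonus facet $R_i+u_i$, where $R_i=K-x_i-y_i+a_i$ has type $i$. Attach the other $J-1$ witnesses of $y_i$ to $R_i$.

If clause $C$ is satisfied in branch $l$, then $l\ne i(C)$, so $R_l$ omits $a_{i(C)}$. Attach the clause vertex of $C$ with $z(u)=a_{i(C)}$ to one such $R_l$. Attach every remaining outer vertex $u$ to a $t$-subset of $K$ avoiding $z(u)$.

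All $n-t$ facets are allowed, and there are $dJ+\mathrm{OPT}$ bonuses.

**From a $t$-tree to an assignment.** Let $H$ be optimal. A $t$-tree with a facet that is not allowed has weight at most $(n+1)(n-t-1)<n(n-t)$. So all facets of $H$ are allowed, and $H$ has at least $dJ$ bonuses.

The bag $B$ has at least $dm>2d+2$ directions. So case (b) in the proof of Theorem 1 is impossible, and $H$ has a facet inside $B$. This facet is a base $K=B\setminus\{a_1,\dots,a_d\}$.

Root the junction tree of the facets of $H$ at $K$. Each other facet *introduces* one vertex absent from its parent, and each vertex outside $K$ is introduced exactly once. A vertex of $K$ omitted by a facet is omitted by all descendants of that facet.

Say that $R+u$ has type $i$ if $R$ does. Every allowed facet not of type $i$ omits a vertex of $A_i$. So a facet of type $i$ whose parent is not of type $i$ must introduce $a_i$. Hence the facets of type $i$, if there are any, form a subtree whose top introduces $a_i$. They all omit the same $x_i\in X_i$ and $y_i\in Y_i$, because these omissions are inherited from the top. Consequently at most $J$ witnesses lie in facets of type $i$.

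A typed set lies in no base. So each typed clique of $H$ is a member of $\operatorname{tr}_B(H)$ other than $K$, and Lemma 2 shows that there are at most $d$ typed cliques. Each omits at most one vertex of $A_{i(C)}$. Thus at most $d$ clause vertices of each $C$ lie in bonus facets.

Every bonus facet introduces either its outer vertex or one of $a_1,\dots,a_d$. If some type were absent, the number of bonuses would therefore be at most
$$(d-1)J+dM+d<dJ.$$
Hence every type occurs, and $H$ has exactly one clique $R_i$ of each type $i$.

For $l\ne i$, the set $R_l$ omits $a_i$. Otherwise a facet of type $l$ would descend from the facet introducing $a_i$. It would then omit $x_i$, although it contains all of $X_i$. Thus $R_i=K-x_i-y_i+a_i$ for every $i$.

No outer vertex $u$ lies in two bonus facets. Indeed, the top facet containing $u$ omits some vertex of $K$, and so does every facet containing $u$. But distinct sets $R_i$ omit disjoint subsets of $K$.

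For a clause $C$, only its clause vertex with $z(u)=a_{i(C)}$ can earn a bonus. It can do so only if the assignment represented by the vertices $a_i,x_i,y_i$ satisfies $C$. So there are at most $dJ+\mathrm{OPT}$ bonuses, which proves (1).

**Simulating the oracle.** We first compute the total weight of the facets inside a set $Z$ in time $|Z|\operatorname{poly}(N)$. If $|Z\cap B|<t$, this weight is zero. Otherwise list $O=B\setminus Z$, which has at most $d+1$ vertices, in time $O(k)=O(|Z|)$.

We must count the bases omitting $O$ and, for each outer $u\in Z$, the plain and typed sets omitting $O\cup\{z(u)\}$. The kind of a set depends only on how many vertices it omits from each group. Since $d$ is fixed, each count is a sum of $O(1)$ products of binomial coefficients. To count bonuses for a clause vertex, subtract the typed sets whose three omitted branch vertices all fail to satisfy the clause. This is again a product, given the precomputed number of failing vertices in each group.

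The weight of the facets containing $v$ is the weight inside $V$ minus the weight inside $V-v$. Compute these $n$ numbers in advance. By Lemma 5, a query $Z$ can then be answered in time $|Z|\operatorname{poly}(N)$.

Building the instance, these precomputations, and evaluating the returned $t$-tree take time $n^2\operatorname{poly}(N)$. We may assume $\varepsilon<1$, and we have $\alpha\ge3$. So an $O(n^{\alpha-\varepsilon})$-time algorithm computes $\mathrm{OPT}$ in time $2^{(1-\varepsilon/\alpha)N}\operatorname{poly}(N)$. This contradicts the respective hypothesis. ∎

### 4.2 Dropping the connectivity requirement

**Theorem 5.** *Given a $k$-tree $G$, with $k$ part of the input, it is NP-hard to find an optimal triangulated spanning subgraph of treewidth at most $k-1$. This holds for the distributions of Lemma 5 specified by polynomially many cliques with polynomially bounded weights.*

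*Proof.* It is NP-hard to find a smallest set of edges whose removal pairwise separates three given vertices $s_1,s_2,s_3$ of a graph $\Lambda$ [16]. Let $S=V(\Lambda)$ and $k=|S|$.

Start with a clique on $S$ and add a set $Q_1$ of $k-1$ vertices, one at a time. Join the first to $S$. Join each later one to the earlier vertices of $Q_1$ and to the previous vertex's neighbors in $S$ with one removed, always retaining $s_1$ and $s_2$. Add a set $Q_2$ in the same way, retaining $s_2$ and $s_3$. The result is a $k$-tree $G$.

Give weight $1$ to each edge of $\Lambda$, and weight $|E(\Lambda)|+1$ to each of the four $k$-cliques
$$Q_1+s_1,\quad Q_1+s_2,\quad Q_2+s_2,\quad Q_2+s_3.$$

Take a partition of $S$ into three parts with one terminal in each. Link the four cliques in a path in the order shown, and attach each part, as a clique, to a node containing its terminal. This is a junction tree of width $k-1$. By Lemma 5, its divergence is the number of edges of $\Lambda$ between different parts.

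Conversely, let $H$ be triangulated with treewidth at most $k-1$ and divergence at most $|E(\Lambda)|$. Then $H$ contains all four cliques. Suppose $H[S]$ has a path between two terminals, and choose one with no terminal in its interior.

If it joins $s_1$ to $s_2$, contracting it to an edge gives a $K_{k+1}$ minor on $Q_1+s_1+s_2$. The pair $s_2,s_3$ is symmetric. If it joins $s_1$ to $s_3$, extend it through a vertex of $Q_2$ to $s_2$ and argue as before. Each case contradicts the treewidth bound.

So the edges of $\Lambda$ missing from $H$ separate the terminals, and the two optima are equal. ∎

The smallest instance also shows what Theorem 2 gains. Take $k=3$ and let $\Lambda$ have no edges. The union of the four triangles is connected, has treewidth two, and has divergence zero. It has seven vertices and ten edges, so a 2-tree containing it would have exactly one more edge. Of the five other edges of $G$, the edges $s_1s_2$ and $s_2s_3$ each create a $K_4$, and the remaining three each create a chordless cycle. Hence every spanning 2-tree of $G$ has positive divergence.

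Now add $k-3$ universal vertices to $G$ and to the four weighted cliques. For every $k\ge3$, this gives a distribution represented exactly by a $(k-2)$-connected triangulated subgraph of treewidth $k-1$, but by no spanning $(k-1)$-tree of $G$.

## 5 Conclusions

In the entropy-oracle model, an optimal sub $(k-d)$-tree can be found in time $O(n^{3d})$ for fixed $d$. For $d\ge4$, this exponent is optimal under the Max-3-SAT hypothesis. Only $O(n^{d+2})$ oracle calls are needed, so the difficulty lies in combining the entropies.

We have not determined the exact exponent for $d\le3$, or whether the quadratic exponent in Theorem 2 is necessary. Our hard distributions have large alphabets, so faster algorithms may exist for binary or Gaussian variables.
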